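# A stability analysis of the two-state Markov model on tripod and star trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaere and Liebscher described the two-state Markov model on a tripod by nine covariance inequalities. Allman, Rhodes, Sturmfels and Zwiernik extended the description to star trees with arbitrary leaf alphabets. Both results concern distributions that satisfy the constraints exactly.

Here we determine how far a distribution can be from the model when the constraints hold up to an error $\varepsilon$. For three binary leaves the $\ell_1$ distance equals the error up to a factor of 64.

On an arbitrary star tree the distance is $O(\varepsilon/(\omega+\sqrt\varepsilon))$, where $\omega$ measures how far the distribution is from the degenerate cases. The constant is independent of the number of leaves and of their alphabets. Examples with three leaves show that the bound has the optimal order. The known exact descriptions are the case $\varepsilon=0$.

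## 1. Introduction

A Markov model on a tree attributes the dependence among a set of taxa to unobserved ancestors. Its leaf distributions satisfy polynomial equations, the phylogenetic invariants, and polynomial inequalities. To validate the model one evaluates these constraints on an estimated distribution, where they will hold only approximately. This raises the question of whether a small violation forces the distribution to be close to the model.

The exact problem is well understood when the hidden nodes have two states. After early work of Lazarsfeld and Henry [12] and Pearl and Tarsi [14], Klaere and Liebscher [11] gave a complete analysis of the tripod. They showed that three binary variables have unique stochastic parameters if and only if, after state flips, their three covariances are positive and their six conditional covariances are nonnegative. Zwiernik and Smith [16] treated larger trees. Allman, Rhodes and Taylor [2] allowed more states when the parameters are nonsingular, and Seigal and Montúfar [15] described three binary leaves with a three-state root.

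For a single two-state ancestor, the most general description is due to Allman, Rhodes, Sturmfels and Zwiernik [1, Theorem 1.1]. For any number of leaves and any finite alphabets, a distribution belongs to the model if and only if it is supermodular and all its flattenings have rank at most two.

These results do not estimate the distance to the model. For a fixed format, the Łojasiewicz inequality bounds that distance by some power of the violation, but both the exponent and the constant may depend on the format. The explicit solution in [11] does not give a uniform estimate either, since it divides by covariances that can be arbitrarily small.

We strengthen the descriptions in [11] and [1] to sharp distance estimates. These hold for every distribution, including degenerate and nearly degenerate ones, and all constants are absolute. On the binary tripod the estimate is linear. With larger alphabets a square root appears, and it is needed both for the invariants and for the inequalities. Adding leaves causes no further loss.

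Section 2 introduces the model and Section 3 the measures of violation. Section 4 deals with three binary leaves. Section 5 contains the main theorem and the examples showing that it is sharp. Section 6 relates our rank statistic to the usual invariants, and Section 7 discusses the limits of the results. All proofs are in the appendix.

## 2. The two-state Markov model on a star tree

Let $L$ be a finite set of at least three leaves. Leaf $i$ carries a variable $X_i$ with values in a finite set $\Omega_i$ of size at least two. For $U\subseteq L$ we write $\Omega_U=\prod_{i\in U}\Omega_i$, and $P_U$ denotes the marginal on $U$ of a distribution $P$ on $\Omega_L$. A subset of $\Omega_U$ is called an *event of $U$*.

The model $\mathcal M$ consists of the distributions

$$
P=q_0\bigotimes_{i\in L}M^i_0+q_1\bigotimes_{i\in L}M^i_1,
$$

where $(q_0,q_1)$ and all $M^i_z$ are probability vectors. Equivalently, these are the probability tensors of nonnegative rank at most two. The set $\mathcal M$ is compact.

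For any array, $\|\cdot\|$ is the sum of the absolute values of its entries. We study

$$
d(P)=\min_{Q\in\mathcal M}\|P-Q\|,
$$

which is twice the total variation distance to the model. Throughout, the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

## 3. General properties of the constraints

### 3.1 Statistics for groups of leaves

First let $p$ be a *triplet distribution*, that is, the law of three $\{0,1\}$-valued variables. For $\{i,j,k\}=\{1,2,3\}$ and $c\in\{0,1\}$ put

$$
\tau_{ij}=\operatorname{Cov}[X_i,X_j],\qquad
\gamma_{ij|c}=\Pr[X_k=c]\operatorname{Cov}[X_i,X_j\mid X_k=c].
$$

We set $\gamma_{ij|c}=0$ if the conditioning event is null. The slice determinant used in [11] is $\Pr[X_k=c]\,\gamma_{ij|c}$, so it has the same sign as $\gamma_{ij|c}$. Let $\kappa_0(p)$ be the least $\varepsilon\ge0$ such that, after suitable state flips, all nine quantities are at least $-\varepsilon$.

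For a general distribution $P$ we use three measures of violation.

* $\rho(P)$ is the largest distance from a flattening of $P$ to the real matrices of rank at most two. A flattening is $P$ written as an $\Omega_U\times\Omega_{L\setminus U}$ matrix.
* $\kappa(P)$ is the largest value of $\kappa_0$ on the indicators of three events of three disjoint nonempty sets of leaves.
* $\sigma(P)$ is the distance from $P$ to the supermodular distributions. A distribution $Q$ is *supermodular* if, for some total orders on the $\Omega_i$, we have $Q(x)Q(y)\le Q(x\wedge y)Q(x\vee y)$ for all $x,y$.

Thus $\kappa$ measures the violation of the inequalities of [11], and $\sigma$ that of the inequalities of [1].

We also need a measure of degeneracy. For disjoint $U,V\subseteq L$ let

$$
w(U,V)=\|P_{U\cup V}-P_U\otimes P_V\|,\qquad w(U)=w(U,L\setminus U).
$$

The quantity $w(U,V)$ is nondecreasing in both sets. Define

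$$
\omega(P)=\max_{L=A\sqcup B\sqcup C}\min\{w(A),w(B),w(C)\}.
$$

On a tripod, $\omega=0$ means that one leaf is independent of the other two. These are the distributions in the binary tripod model whose parameters cannot be identified.

### 3.2 Necessary conditions

**Lemma 1.** *Every distribution satisfies $\max\{\rho,\kappa,\sigma\}\le d$.*

So each violation is a lower bound for the distance. The remaining results concern the converse.

## 4. Solving the tripod equations approximately

For three binary leaves we have $\rho=0$ and $\kappa=\kappa_0$.

**Theorem 2.** *For every triplet distribution $p$,*

$$
\kappa_0(p)\le d(p)\le64\,\kappa_0(p).
$$

*Moreover, some $p'\in\mathcal M$ with $\|p-p'\|\le64\,\kappa_0(p)$ has the same one-leaf marginals as $p$.*

In particular, $p\in\mathcal M$ if and only if $\kappa_0(p)=0$. Together with uniqueness of the parameters for positive covariances [11, Theorem 6], this gives the criterion of [11, Theorem 7]. The proof first repairs the pairwise marginals and then the third moment. Parameters enter only at the end, which is why small covariances do not affect the constant.

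## 5. Extension to star trees

### 5.1 The distance to the model

The following is our main result.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Let $P$ be a distribution on any number of leaves with any finite alphabets, and let $\varepsilon>0$ satisfy*

$$
\rho(P)+\min\{\kappa(P),\sigma(P)\}\le\varepsilon. \tag{1}
$$

*Then*

$$
d(P)\le K_0\,\frac{\varepsilon}{\omega(P)+\sqrt\varepsilon}\le K_0\sqrt\varepsilon. \tag{2}
$$

Either family of inequalities therefore suffices.

**Corollary 4.** *Every distribution satisfies*

$$
d^2\lesssim\rho+\kappa\le2d
\qquad\text{and}\qquad
d^2\lesssim\rho+\sigma\le2d .
$$

The second estimate contains the theorem of [1] as the case $\rho=\sigma=0$. Of that theorem we use only the easy implication, namely that members of $\mathcal M$ are supermodular.

### 5.2 Nearly degenerate and regular cases

Theorem 3 combines two estimates. The first uses no inequality constraint.

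**Proposition 5.** *Every distribution satisfies $d\lesssim\omega+\sqrt\rho$.*

The second is linear in the violation.

**Proposition 6.** *There is an absolute constant $K_1$ such that (1) and $\omega\ge K_1\sqrt\varepsilon$ imply $d\lesssim\varepsilon/\omega$.*

### 5.3 Sharpness

In the first example all inequalities hold exactly.

**Example 1.** For $0<t\le1$ give two leaves the joint distribution

$$
\frac1{6+2t}\begin{pmatrix}t&0&0\\2&1&0\\1&2&t\end{pmatrix},
$$

and let the third leaf be an independent fair bit. Then $\kappa=\sigma=\omega=0$ and $\rho\lesssim t^2$, but $d\gtrsim t$.

In the second example all invariants vanish.

**Example 2.** Let $0<t\le s\le1/8$. Let $\mu$ give mass $t$ to each of $\pm2$ and mass $1/2-t$ to each of $\pm1$. For $x\in\{\pm1,\pm2\}$ and $y,z\in\{\pm1\}$ put

$$
P(x,y,z)=\frac{\mu(x)}4\Big(1+\frac{xy}4+sxz+\frac{syz}4\Big).
$$

Then $\rho=0$, $\kappa+\sigma\lesssim st$ and $\omega\asymp s$, but $d\gtrsim t$.

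With $\varepsilon\asymp st$, Example 2 attains the first bound in (2), up to a constant, throughout the range $\sqrt\varepsilon\lesssim\omega\lesssim1$. Example 1 attains it at $\omega=0$. Example 1 and the case $s=t$ of Example 2 also show that the exponent $1/2$ cannot be increased for either kind of violation.

## 6. The connection with phylogenetic invariants

The standard invariants of $\mathcal M$ are the $3\times3$ minors of the flattenings. After a normalisation they determine $\rho$ up to a constant. For a matrix $F$, let $S_j(F)$ be the sum of the absolute values of its $j\times j$ minors.

**Proposition 7.** *Let $F$ be a flattening of a distribution, and let $r$ be its distance to the matrices of rank at most two. If $S_2(F)=0$ then $r=0$. Otherwise*

$$
\frac{S_3(F)}{4S_2(F)}\le r\le\frac{9S_3(F)}{S_2(F)}.
$$

The upper bound is an $\ell_1$ form of volume sampling [5]. Hence Theorem 3 can be stated entirely in terms of minors and covariances of $P$.

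## 7. Discussion

Approximate validity of the constraints forces a distribution to be close to the two-state star model, uniformly in the size of the problem. The worst-case loss is a square root, and it disappears when $\omega$ is bounded away from zero.

We have not optimised the constants, and the proof gives a large value for $K_0$. The results concern one hidden node with two states. We do not obtain corresponding estimates for trees with interior edges or for more hidden states.

## Appendix A. Proofs

For a real vector $v$ and a set $G$ of indices, $v(G)$ denotes the sum of the entries in $G$.

### Proof of Lemma 1

Members of $\mathcal M$ have flattening rank at most two and are supermodular [1]. This gives $\rho,\sigma\le d$.

For a triplet distribution in $\mathcal M$ put $\Delta_i=M_1^i(1)-M_0^i(1)$. Then $\tau_{ij}$ and both $\gamma_{ij|c}$ are nonnegative multiples of $\Delta_i\Delta_j$. Flipping states so that all $\Delta_i\ge0$ shows that $\kappa_0=0$. The indicators of three events of disjoint leaf sets inherit the model, so $\kappa$ vanishes on $\mathcal M$.

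Each of the nine quantities has the form $\det N/\|N\|$ for a nonnegative $2\times2$ table $N$. Its derivative with respect to $N_{ab}$ is $(a-x)(b-y)$, where $x,y\in[0,1]$ are the two means under $N/\|N\|$. Thus $\kappa$ is $1$-Lipschitz, and $\kappa\le d$. ∎

### Proof of Theorem 2

The lower bound is Lemma 1. If one leaf is constant, then $p\in\mathcal M$, with another leaf serving as the root. Assume that no leaf is constant. Put $\varepsilon=\kappa_0(p)$ and perform the corresponding flips.

We use the coordinates $\mu_i=\mathbb EX_i$, $e_{ij}=\mathbb EX_iX_j$ and $e=\mathbb EX_1X_2X_3$, and write $v_i=\mu_i(1-\mu_i)$. Then

$$
\gamma_{12|1}=e-\frac{e_{13}e_{23}}{\mu_3},\qquad
\gamma_{12|0}=e_{12}-e-\frac{(\mu_1-e_{13})(\mu_2-e_{23})}{1-\mu_3}. \tag{3}
$$

These formulas and their permutations also make sense for signed tables. They give

$$
\gamma_{12|1}+\gamma_{12|0}=\tau_{12}-\frac{\tau_{13}\tau_{23}}{v_3},\qquad
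\gamma_{23|1}+\gamma_{13|0}=(\mu_1-e_{12})\Big(\frac{\tau_{13}}{\mu_1}+\frac{\tau_{23}}{1-\mu_2}\Big). \tag{4}
$$

The $\mu_i$ stay fixed throughout.

*The pairwise marginals.* Replace each negative $\tau_{ij}$ by zero. The correlations $r_{ij}=\tau_{ij}/\sqrt{v_iv_j}$ now lie in $[0,1]$. Relabel so that $r_{12}$ is the smallest, and replace it by $\max\{r_{12},r_{13}r_{23}\}$. Afterwards $r_{ij}\ge r_{ik}r_{jk}$ for every ordering of the leaves.

Each pairwise table is still nonnegative. Indeed, it is unchanged, or a product table, or the table of the two ends of a Markov chain $1-3-2$. By the first identity in (4), each $e_{ij}$ has increased by at most $2\varepsilon$ in total.

*The third moment.* By (3), we now have $\gamma_{ij|1}\ge-5\varepsilon$ and $\gamma_{ij|0}\ge-\varepsilon$. By (4) and its permutations,

$$
\min_{ij}\gamma_{ij|1}+\min_{ij}\gamma_{ij|0}\ge0 .
$$

Adding $s$ to $e$ adds $s$ to each $\gamma_{ij|1}$ and subtracts $s$ from each $\gamma_{ij|0}$. So some $s$ with $|s|\le5\varepsilon$ makes all six nonnegative. Call the resulting table $p'$.

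A change in one $e_{ij}$ changes four entries by the same absolute amount, and a change in $e$ changes eight. Hence

$$
\|p-p'\|\le3\cdot4\cdot2\varepsilon+8\cdot5\varepsilon=64\varepsilon .
$$

The table $p'$ is nonnegative. Every binary triple has two equal coordinates, say $(a,a,c)$, and with $\Sigma$ denoting summation over an index,

$$
p'_{aac}=\gamma_{12|c}+p'_{a\Sigma c}\,p'_{\Sigma ac}/p'_{\Sigma\Sigma c}\ge0 .
$$

*The parameters.* All statistics now refer to $p'$. If some covariance vanishes, say $\tau_{12}$, then (4) gives $\gamma_{12|0}=\gamma_{12|1}=0$. So $p'\in\mathcal M$ with root $X_3$.

Otherwise we use the classical moment solution [11, 12, 14]. Put $\phi_i=(\tau_{ij}\tau_{ik}/\tau_{jk})^{1/2}$. Choose $u>0$ with

$$
(u-1/u)\,\phi_1\phi_2\phi_3=\mathbb E\prod_i(X_i-\mu_i).
$$

Let $H$ have mean zero and take the values $u$ and $-1/u$. Then $\mathbb EH^2=1$ and $\mathbb EH^3=u-1/u$. The real transition parameters $m_i(H)=\mu_i+\phi_iH$ therefore reproduce all moments of $p'$.

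The two slice determinants for leaf $k$ are

$$
\phi_i\phi_j\,m_k(u)\,m_k(-1/u)
\qquad\text{and}\qquad
\phi_i\phi_j\,(1-m_k(u))\,(1-m_k(-1/u)).
$$

Both are nonnegative, while $m_k(u)>0$ and $m_k(-1/u)<1$. Hence both values of $m_k$ lie in $[0,1]$. ∎

### Auxiliary results on approximate independence

**Lemma 8.** *Let $F$ be a probability matrix with marginals $\mu,\nu$. If $F$ is within $\varepsilon$ of a matrix of rank at most $r$, where $r\ge1$, then $F-\mu\otimes\nu$ is within $O(\varepsilon)$ of a matrix of rank at most $r-1$ with zero row and column sums.*

*Proof.* For $\varepsilon>1/2$ use the zero matrix. Otherwise let $N$ be the approximation, so that $\mathbf 1^TN\mathbf 1\ge1/2$. Take $N-(N\mathbf 1)(\mathbf 1^TN)/(\mathbf 1^TN\mathbf 1)$. It has the required distance and sums. Its kernel contains $\ker N$ and also $\mathbf 1\notin\ker N$, so the rank drops. ∎

We also need to pass from approximate independence across every split to approximate joint independence (Lemma 11). Related statements for other distances are the product test of Harrow and Montanaro [9] and the direct sum test of Dinur and Golubev [6]. We give a full proof of the $\ell_1$ form needed here. It uses a fourth-moment argument in the spirit of Friedgut, Kalai and Naor [8], and the standard splitting of independent variables into small and large parts [10]. Linearisation of product densities in total variation is also used in [3].

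Call a function *additive* if it is a sum of functions of one coordinate each.

**Lemma 9.** *Consider a finite product probability space with full support. Suppose that for every set $S$ of coordinates, the function $g$ is within $\delta$ in $L^1$ of a function $u(x_S)+v(x_{S^c})$. Then $g$ is within $O(\delta)$ in $L^1$ of an additive function.*

*Proof.* Subtract a best additive approximation. Unless nothing remains, scale so that $\mathbb E|g|=1$. We must show that $\delta\gtrsim1$.

By duality there is $\varphi$ with $|\varphi|\le1$, $\mathbb E\varphi g=1$ and $\mathbb E[\varphi\mid x_i]=0$ for all $i$. Since $\varphi=\operatorname{sign}g$ wherever $g\ne0$, both $\Pr[g>0\mid x_i]$ and $\Pr[g<0\mid x_i]$ are at most $1/2$.

Let $\mathbb E_S$ be conditional expectation given $x_S$, and put $\Gamma_S=(I-\mathbb E_S)(I-\mathbb E_{S^c})$. This orthogonal projection annihilates all functions $u(x_S)+v(x_{S^c})$, so $\mathbb E|\Gamma_Sg|\le4\delta$. Thus

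$$
g=u_S+v_S+\Gamma_Sg,\qquad u_S=\mathbb E_Sg,\qquad v_S=\mathbb E_{S^c}g-\mathbb Eg .
$$

Here $u_S$ and $v_S$ are independent, $\mathbb E|u_S|\le1$ and $\mathbb E|v_S|\le2$.

In the orthogonal Hoeffding decomposition $h=\sum_Th_T$ [13, Chapter 8], the operator $\Gamma_S$ keeps exactly the terms for which $T$ meets both $S$ and $S^c$. Averaging uniformly over $S$ gives

$$
\sum_{|T|\ge2}\mathbb Eh_T^2\le2\operatorname{avg}_S\mathbb E(\Gamma_Sh)^2. \tag{5}
$$

*Large values.* Let $\lambda\ge K\ge20$, $h=1_{\{g>\lambda\}}$ and $\pi=\mathbb Eh\le1/20$. The variables $b_i=\mathbb E[h\mid x_i]-\pi$ are independent, centred and bounded by $1/2$ in absolute value. Their sum $b$ satisfies $\mathbb Eb^2\le\pi$, and hence $\mathbb Eb^4\le\pi/4+3\pi^2\le0.4\pi$. By Hölder's inequality,

$$
\mathbb Eb^2=\mathbb Ehb\le\pi^{3/4}(0.4\pi)^{1/4}\le0.8\pi .
$$

The left side of (5) equals $\pi-\pi^2-\mathbb Eb^2\ge0.15\pi$. As $\Gamma_S$ is an orthogonal projection annihilating $1_{\{u_S>\lambda\}}+1_{\{v_S>\lambda\}}$, we obtain

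$$
\Pr[g>\lambda]\lesssim\operatorname{avg}_S\mathbb E\big|1_{\{g>\lambda\}}-1_{\{u_S>\lambda\}}-1_{\{v_S>\lambda\}}\big| . \tag{6}
$$

For real numbers $u,v$,

$$
\int_K^\infty\big|1_{\{u+v>\lambda\}}-1_{\{u>\lambda\}}-1_{\{v>\lambda\}}\big|\,d\lambda\le\frac{4|u||v|}K .
$$

Indeed, if $|u|\ge|v|$, the integral is at most $2|v|$ and vanishes unless $|u|>K/2$. Integrating (6) over $\lambda\ge K$ therefore gives $\mathbb E(g-K)^+\lesssim\delta+1/K$. The same holds for $-g$. The truncation $\bar g$ of $g$ to $[-K,K]$ consequently satisfies

$$
\mathbb E\bar g^2\le K,\qquad \mathbb E|g-\bar g|\lesssim\delta+1/K .
$$

*Bounded values.* The operator $N=\operatorname{avg}_S\mathbb E_S$ is self-adjoint, contracts $L^\infty$, and multiplies $h_T$ by $2^{-|T|}$. We have $\operatorname{avg}_S\Gamma_S=I-2N+\mathbb E$. So every centred $\psi$ with $|\psi|\le1$ satisfies

$$
\mathbb E\psi g\le2\,\mathbb E(N\psi)g+4\delta .
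$$

Apply this to $\varphi,N\varphi,\dots,N^{r-1}\varphi$ and put $m=2^r$. Since $\varphi$ has no terms with $|T|\le1$, the $L^2$ norm of $N^r\varphi$ is at most $m^{-2}$. Hence

$$
1\le m\,\mathbb E(N^r\varphi)g+4m\delta\le\frac{\sqrt K}m+O\Big(m\delta+\frac mK\Big).
$$

Take $K=m^2/16$ with $m$ a sufficiently large absolute constant. Then $\delta\gtrsim1$. ∎

**Lemma 10.** *Let $\xi_i$ be finitely many independent centred variables with $s=\mathbb E|\sum_i\xi_i|=O(1)$. Then $\mathbb E|\prod_i(1+\xi_i)-1-\sum_i\xi_i|\lesssim s^2$.*

*Proof.* Assume $s>0$. Put $V=(\sum_i\xi_i^2)^{1/2}$ and $t=12s$. Symmetrisation and Khintchine's inequality give $\mathbb EV\le3s$, so $\Pr[V\le t]\ge3/4$. For $y_i=\min\{\xi_i^2/t^2,1\}$ we get

$$
\frac3{4e}\le\mathbb Ee^{-\sum_iy_i}\le e^{-\frac12\sum_i\mathbb Ey_i}.
$$

Hence $\sum_i\mathbb E\xi_i^21_{\{|\xi_i|\le t\}}\lesssim s^2$. The disjoint events on which exactly one $|\xi_i|$ exceeds $t$ give

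$$
\mathbb EV\ge\tfrac34\sum_i\mathbb E|\xi_i|1_{\{|\xi_i|>t\}} .
$$

Centring both parts, we can write $\xi_i=\alpha_i+\beta_i$, where $\alpha_i,\beta_i$ are centred functions of $\xi_i$ with $\sum_i\mathbb E\alpha_i^2\lesssim s^2$ and $\sum_i\mathbb E|\beta_i|\lesssim s$.

The expression to be bounded equals

$$
\Big[\prod_i(1+\alpha_i)-1-\sum_i\alpha_i\Big]
+\sum_i\beta_i\Big[\prod_{j\ne i}(1+\alpha_j)-1\Big]
+\sum_{|T|\ge2}\prod_{i\in T}\beta_i\prod_{j\notin T}(1+\alpha_j).
$$

By orthogonality, the first bracket has $L^2$ norm $O(s^2)$, the second has $L^2$ norm $O(s)$, and every product of factors $1+\alpha_j$ has $L^2$ norm $O(1)$. By independence, each of the three terms has $L^1$ norm $O(s^2)$. ∎

**Lemma 11.** *If a distribution $P$ on a finite product set satisfies $w(S)\le\delta$ for all $S$, then it is within $O(\delta)$ of a product distribution.*

*Proof.* Take $\delta=\max_Sw(S)$, and let $D$ be the distance to the product distributions. Then $\delta\le3D\le6$. Assume $D>0$. Choose a product distribution $Q$ of full support with $\|P-Q\|\le2D$, and put $g=P/Q-1$.

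With expectations under $Q$, the density of $P_S\otimes P_{S^c}$ is $(1+\mathbb E_Sg)(1+\mathbb E_{S^c}g)$. Therefore

$$
\mathbb E|g-\mathbb E_Sg-\mathbb E_{S^c}g|\le\delta+4D^2 .
$$

Since $\mathbb Eg=0$, Lemma 9 gives centred functions $\xi_i(x_i)$ with $\mathbb E|g-\sum_i\xi_i|\lesssim\delta+D^2$. In particular $\mathbb E|\sum_i\xi_i|\lesssim D$. By Lemma 10, $P$ is within $O(\delta+D^2)$ of $Q\prod_i(1+\xi_i)$. Taking absolute values and normalising yields

$$
D\le K(\delta+D^2) \tag{7}
$$

for an absolute constant $K$.

Put $\delta_0=1/(2K(2K+1))$. We show by induction on the number of coordinates that $\delta\le\delta_0$ implies $D\le2K\delta$. This is trivial for one coordinate. The hypothesis passes to marginals, so splitting off one coordinate gives $D\le\delta+2K\delta\le1/(2K)$. Now (7) gives $D\le2K\delta$. If $\delta>\delta_0$, use $D\le2$. ∎

### Proof of Proposition 5

*Reduction to two leaves.* Two sets $U,V$ divide $L$ into at most four parts, and $P$ is within $w(U)+2w(V)$ of the product of its marginals on these parts. Since $w$ is $3$-Lipschitz in $P$,

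$$
w(U\cup V),\ w(U\cap V)\le9\max\{w(U),w(V)\}. \tag{8}
$$

Every partition of $L$ into three possibly empty parts has a part with $w\le\omega$.

Let $J=\{i:w(\{i\})>9\omega\}$. Distinct $i,j\in J$ satisfy $w(\{i,j\})\le\omega$. If $J$ contained three leaves $i,j,k$, then (8) applied to $\{i,j\}\cap\{i,k\}$ would give a contradiction. So $|J|\le2$.

We claim that $w(U)\lesssim\omega$ for every $U\subseteq L\setminus J$. Suppose $w(U)>\omega$. Choose a maximal $V\subset U$ with $w(V)\le\omega$, and a leaf $i\in U\setminus V$. Put $W=U\setminus(V\cup\{i\})$. In the partition $(V\cup\{i\},\,W,\,L\setminus U)$, only $W$ can have $w\le\omega$. Applying (8) twice to $U=V\cup\{i\}\cup W$ proves the claim.

Treat $J$ as a single leaf and apply Lemma 11. Then $P$ is within $O(\omega)$ of $P_J\otimes Q$ for a product distribution $Q$. This finishes the proof if $|J|\le1$.

*Two leaves.* Let $|J|=2$. The matrix $P_J$ is within $\rho\le1$ of rank at most two. We show that it is within $O(\sqrt\rho)$ of nonnegative rank at most two. For $\rho=0$ this is the classical fact in [4].

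Discard null states, and let $\mu,\nu$ be the marginals. By Lemma 8, $P_J$ is within $O(\rho)$ of $\mu(x)\nu(y)(1+f(x)g(y))$ with $f,g$ centred. We may assume that neither function vanishes identically, and scale so that $\mathbb E_\mu|f|=\mathbb E_\nu|g|=O(1)$. As $P_J\ge0$, we have $\mathbb E_{\mu\otimes\nu}(-1-fg)^+\lesssim\rho$.

By continuity there is $b>0$ with $\mathbb E(f-b)^+=\mathbb E(-g-1/b)^+$. Since

$$
(f-b)^+(-g-1/b)^+\le(-1-fg)^+,
$$

this common value is $O(\sqrt\rho)$. Likewise there is $a>0$ with $\mathbb E(-f-a)^+=\mathbb E(g-1/a)^+\lesssim\sqrt\rho$.

Truncate $f$ to $[-a,b]$ and $g$ to $[-1/b,1/a]$. The truncations satisfy $\mathbb E|fg-\bar f\bar g|\lesssim\sqrt\rho$, and

$$
1+\bar f\bar g=\frac{(a+\bar f)(1+b\bar g)+(b-\bar f)(1-a\bar g)}{a+b}.
$$

All four factors are nonnegative. Normalising the total mass at most doubles the error. ∎

### Proof of Proposition 6

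Suppose first that $\sigma<\kappa$. Replace $P$ by a nearest supermodular distribution. The new distribution has $\rho\le\varepsilon$. The value of $d$ changes by at most $\varepsilon\le2\varepsilon/\omega$, and $\omega$ changes by at most $3\varepsilon\le6\omega/K_1^2$. So we may assume that

$$
\rho\le\varepsilon,\quad\text{and either }\kappa\le\varepsilon\text{ or }P\text{ is supermodular}. \tag{9}
$$

The next lemma represents each group of leaves by one event.

**Lemma 12.** *Assume (9). For each nonempty $U\subsetneq L$ there are an event $E_U$ of $U$ and a zero-sum vector $f_U\in\mathbb R^{\Omega_U}$ with the following properties. Either $E_U=\varnothing$ and $f_U=0$, or $f_U(E_U)=1$ and $2\le\|f_U\|\le4$. Write*

$$
\Pi_Uv=v(\Omega_U)P_U+\big(v(E_U)-P(E_U)\,v(\Omega_U)\big)f_U,\qquad
\tau_{UV}=\operatorname{Cov}[1_{E_U},1_{E_V}].
$$

*Then:*

(a) *$\|P-\Pi_UP\|\lesssim\varepsilon$, where $\Pi_U$ acts on the coordinates in $U$.*

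(b) *For disjoint $U,V,W$, the indicators of $E_U,E_V,E_W$ have $\kappa_0\lesssim\varepsilon$.*

(c) *If moreover $|\tau_{VW}|>\varepsilon$, then every event $G$ of $U$ satisfies*

$$
\operatorname{sign}(\tau_{VW})\,P(G)\operatorname{Cov}[1_{E_V},1_{E_W}\mid G]\ge-O(\varepsilon).
$$

*Proof.* By Lemma 8 there are zero-sum vectors $f,g$ with

$$
\delta:=\|P-P_U\otimes P_{L\setminus U}-f\otimes g\|\lesssim\varepsilon .
$$

If $w(U)\le34\delta$, take $E_U=\varnothing$ and $f_U=0$; then (a) holds. Otherwise $f\ne0$, and we scale so that $\|f\|=2$. We will choose $E_U$ with $f(E_U)\ge1/2$, possibly after changing the signs of $f$ and $g$, and put $f_U=f/f(E_U)$. Then $\Pi_U$ has operator norm at most five and fixes $P_U$ and $f$, which gives (a).

*The case $\kappa\le\varepsilon$.* Take $E_U=\{f>0\}$. Part (b) is immediate. For (c), consider the triple $(G,E_V,E_W)$. A choice of flips multiplies $\tau_{VW}$ and its two conditional versions by the same sign. If $|\tau_{VW}|>\varepsilon$, then for the flips witnessing $\kappa_0\le\varepsilon$ this sign must be $\operatorname{sign}\tau_{VW}$.

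*The supermodular case.* We use the FKG inequality [7]: under a supermodular distribution, increasing functions have nonnegative covariance. It also applies after conditioning on the values of some leaves, since this preserves supermodularity.

We first find an increasing event $E_U$. Let $Y=X_{L\setminus U}$, with an independent copy $Y'$. On the support of $Y$ put

$$
k(y)=g(y)/P_{L\setminus U}(y),\qquad h(y)=\|P(\cdot\mid y)-P_U-k(y)f\| .
$$

Then $\mathbb Eh(Y)\le\delta$. Suppose that

$$
|k(y)-k(y')|\le4h(y)+4h(y') \tag{10}
$$

for all comparable $y,y'$ in the support. With maxima taken over the support, define

$$
k^\uparrow(y)=\max_{y'\le y}\big(k(y')-4h(y')\big),\qquad
k^\downarrow(y)=\max_{y'\ge y}\big(k(y')-4h(y')\big).
$$

The first function is increasing, the second is decreasing, and both are pointwise within $4h$ of $k$. By FKG the events $\{k^\uparrow>\lambda\}$ and $\{k^\downarrow>\lambda\}$ have nonpositive covariance. Integrating over $\lambda$ the probability that exactly one of them occurs gives

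$$
\mathbb E|k^\uparrow(Y)-k^\downarrow(Y')|\le\mathbb E|k^\uparrow(Y)-k^\downarrow(Y)|\le8\delta .
$$

Hence $\mathbb E|k(Y)-k(Y')|\le16\delta$, and so

$$
w(U)\le\mathbb E\|P(\cdot\mid Y)-P(\cdot\mid Y')\|\le34\delta .
$$

This case was excluded. Thus (10) fails for some $y\le y'$.

Choose the signs of $f,g$ so that $t=k(y')-k(y)>0$. The zero-sum vector $v=P(\cdot\mid y')-P(\cdot\mid y)$ satisfies $\|v-tf\|\le t/4$. If $v(x)>0$ and $x\le x'$, supermodularity gives

$$
P(x\mid y')P(x'\mid y)\le P(x\mid y)P(x'\mid y')\le P(x\mid y')P(x'\mid y'),
$$

so $v(x')\ge0$. Let $E_U$ be the increasing event generated by $\{v>0\}$. Then $v(E_U)=\|v\|/2\ge7t/8$, and therefore $f(E_U)\ge5/8$.

All chosen events are now increasing, so all $\tau_{UV}\ge0$. Let $u_V(x)=P(E_V\mid X_U=x)$. Summing (a) over $E_V$ shows that $u_V$ is within $O(\varepsilon)$ in $L^1(P_U)$ of $P(E_V)+\tau_{UV}f_U/P_U$. The same bound holds for the truncation $\bar u_V$ of that function to $[0,1]$. Define $u_W$ and $\bar u_W$ likewise.

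Both $\bar u_V$ and $\bar u_W$ are nondecreasing functions of $f_U/P_U$, so their covariance given any $G$ is nonnegative. Conditional FKG and the law of total covariance now give

$$
P(G)\operatorname{Cov}[1_{E_V},1_{E_W}\mid G]
\ge P(G)\operatorname{Cov}[u_V,u_W\mid G]
\ge-\mathbb E|u_V-\bar u_V|-\mathbb E|u_W-\bar u_W|\ge-O(\varepsilon).
$$

This proves (c), with no restriction on $\tau_{VW}$. Taking $G=E_U$ and its complement, and permuting $U,V,W$, proves (b). ∎

The rest of the proof has three steps.

**Step 1: a signed decomposition.** Let $A,B,C$ be disjoint and nonempty. The letters $U,V,W$ denote these sets in any order. Let $p$ be the law of the indicators of $E_A,E_B,E_C$.

The map $\Pi_U$ first sums over $E_U$ and its complement, and then applies the linear map

$$
J_U:(1-m,m)\longmapsto P_U+(m-P(E_U))f_U,
$$

whose norm is at most five. By Lemma 12(a), $P_{A\cup B\cup C}$ is within $O(\varepsilon)$ of $(J_A\otimes J_B\otimes J_C)p$.

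By Lemma 12(b) and Theorem 2, $p$ is within $O(\varepsilon)$ of a model distribution with the same marginals. Let its root distribution be $(q_0,q_1)$, and let $m_z^U\in[0,1]$ be its conditional means. Put $a_z^U=J_U(1-m_z^U,m_z^U)$ and $\Delta_U=m_1^U-m_0^U$. Then

$$
T=\sum_zq_z\,a_z^A\otimes a_z^B\otimes a_z^C
\quad\text{satisfies}\quad
\|P_{A\cup B\cup C}-T\|\lesssim\varepsilon. \tag{11}
$$

The vectors $a_z^U$ have sum one and norm at most five. They satisfy

$$
q_0a_0^U+q_1a_1^U=P_U,\qquad a_1^U-a_0^U=\Delta_Uf_U. \tag{12}
$$

Put $t_{UV}=q_0q_1\Delta_U\Delta_V$. This is a covariance of the approximating triplet distribution. So $t_{UV}=\tau_{UV}+O(\varepsilon)$, and $t_{UV}=0$ if $E_U$ or $E_V$ is empty.

The marginal of $T$ on $U\cup V$ is $P_U\otimes P_V+t_{UV}f_U\otimes f_V$. Thus for $U'\subseteq U$,

$$
w(U',V)=|t_{UV}|\,\|(f_U)_{U'}\|\,\|f_V\|+O(\varepsilon). \tag{13}
$$

Furthermore,

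$$
T-T_{A\cup B}\otimes P_C=q_0q_1\Delta_C\,(a_1^A\otimes a_1^B-a_0^A\otimes a_0^B)\otimes f_C .
$$

With (12) and (13) this gives

$$
w(A\cup B,C)\lesssim|t_{AC}|+|t_{BC}|+\varepsilon\lesssim w(A,C)+w(B,C)+\varepsilon. \tag{14}
$$

**Step 2: choice of the partition.** We claim that there are $\theta\asymp\omega$ and a partition $L=A\sqcup B\sqcup C$ such that

$$
w(A,B)\ge\theta,\qquad w(A,C)\ge\theta,\qquad\text{and either }|A|=1\text{ or }w(B,C)\ge\theta. \tag{15}
$$

Since $\varepsilon\le2\omega/K_1^2$, terms of order $\varepsilon$ can be absorbed in fixed multiples of $\omega$ by taking $K_1$ large.

Start with a partition attaining $\omega$, labelled so that $|t_{BC}|\le|t_{AC}|\le|t_{AB}|$. For $A'\subseteq A$ put $s(A')=w(A',C)$. By (14) and (13),

$$
s(A)\gtrsim\omega,\qquad w(A',B)\ge s(A')/2-O(\varepsilon).
$$

Applying (14) to other triples gives an absolute $K\ge1$ such that, for disjoint $A_1,A_2\subseteq A$,

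$$
s(A_1\cup A_2)\le K\big(s(A_1)+s(A_2)+\varepsilon\big).
$$

Choose $\theta_0\asymp\omega$ with $6K^2\theta_0\le s(A)$, and put $\theta=\theta_0/4$. For large $K_1$ we have $\varepsilon\le\theta_0$, and $s(A')\ge\theta_0$ implies $w(A',B)\ge\theta$.

If some $i\in A$ has $s(\{i\})\ge\theta_0$, then $(\{i\},\,B\cup(A\setminus\{i\}),\,C)$ satisfies (15).

Otherwise take a minimal $A_1\subseteq A$ with $s(A_1)\ge\theta_0$. Splitting off one leaf shows that $s(A_1)\le3K\theta_0$. The set $A_2=A\setminus A_1$ has $s(A_2)\ge\theta_0$, since otherwise $s(A)\le5K^2\theta_0$. Every pair of parts of $(A_1,\,A_2\cup B,\,C)$ then has $w\ge\theta$. This proves the claim.

**Step 3: repairing the decomposition.** Apply Step 1 to a partition satisfying (15), and put $\eta=\varepsilon/\theta$. By (13) we have $|t_{AB}|,|t_{AC}|\gtrsim\theta$. Hence

$$
|t_{BC}|=\frac{|t_{AB}t_{AC}|}{q_0q_1\Delta_A^2}\gtrsim\theta^2\gtrsim K_1^2\varepsilon .
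$$

For large $K_1$, all three covariances therefore satisfy $|\tau_{VW}|>\varepsilon$ and have the sign of $\Delta_V\Delta_W$. Also $q_0,q_1>0$, no $E_U$ is empty, and $a_z^U(E_U)=m_z^U$.

*Negative entries.* Fix $U$ and $z$. Put $G=\{a_z^U<0\}$, $\mu=P(G)$ and $\nu=-q_za_z^U(G)$. Sum $P$ and $T$ over $G$, and reduce the other two blocks to the indicators of $E_V$ and $E_W$. This gives $2\times2$ tables $N_P$ and $N_T$ with $\|N_P\|=\mu$ and $\|N_P-N_T\|\lesssim\varepsilon$. Their determinants differ by $O(\varepsilon(\mu+\varepsilon))$.

By (12),

$$
\det N_T=-\nu(\mu+\nu)\Delta_V\Delta_W .
$$

Lemma 12(c) gives $\operatorname{sign}(\Delta_V\Delta_W)\det N_P\ge-O(\varepsilon\mu)$. Consequently

$$
\nu(\mu+\nu)|\Delta_V\Delta_W|\lesssim\varepsilon(\mu+\varepsilon).
$$

Considering $\nu\le\varepsilon$ and $\nu>\varepsilon$ separately, we find that the negative part of $a_z^U$ satisfies

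$$
q_z\|(a_z^U)^-\|\lesssim\frac{\varepsilon}{|\Delta_V\Delta_W|}. \tag{16}
$$

*Independence within a block.* Suppose that $|t_{VW}|\gtrsim\theta$. We show that each $a_z^U$ is within $O(\eta)$ of a product distribution. By (16), it is within $O(\eta)$ of its normalised positive part $b_z$.

On block $V$, the functionals

$$
\ell_z^V(v)=\frac{v(E_V)-m_{1-z}^V\,v(\Omega_V)}{m_z^V-m_{1-z}^V}\qquad(z=0,1)
$$

are dual to $a_0^V,a_1^V$ and have norm at most $1/|\Delta_V|$. Define $\ell_z^W$ likewise.

Split $U=U_1\sqcup U_2$. By (9) and (11), the flattening of $T$ along $U_1\cup V\mid U_2\cup W$ is within $O(\varepsilon)$ of rank at most two. Apply $(\ell_0^V/q_0,\ \ell_1^V/q_1)$ to block $V$ and $(\ell_0^W,\ell_1^W)$ to block $W$. These are row and column operations, with combined norm at most $2/|t_{VW}|$. Viewing $a_z^U$ as an $\Omega_{U_1}\times\Omega_{U_2}$ matrix, we find that the block matrix $\operatorname{diag}(a_0^U,a_1^U)$ is within $O(\eta)$ of rank at most two.

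Now add up the rows, and then the columns, of block $1-z$. It follows that $\operatorname{diag}(a_z^U,1)$ is within $O(\eta)$ of a matrix

$$
\begin{pmatrix}N&u\\v^T&n\end{pmatrix}
$$

of rank at most two. For large $K_1$ we have $n\ge1/2$. The Schur complement $N-uv^T/n$ has rank at most one and is within $O(\eta)$ of $a_z^U$, hence also of $b_z$.

By Lemma 8 with $r=1$, the distribution $b_z$ is within $O(\eta)$ of the product of its marginals on $U_1$ and $U_2$. The split was arbitrary, so Lemma 11 proves the assertion.

*Conclusion.* If $w(B,C)\ge\theta$, the assertion applies to all three blocks. Replacing the six vectors in (11) by product distributions gives $d\lesssim\eta$.

Otherwise $A$ is a single leaf. Let $u_z$ be the entrywise truncation of $q_za_z^A$ to $[0,P_A]$. By (12) we have $u_0+u_1=P_A$. So replacing both vectors $q_za_z^A$ by $u_z$ changes $T$ by

$$
(u_1-q_1a_1^A)\otimes(a_1^B\otimes a_1^C-a_0^B\otimes a_0^C).
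$$

The first factor has norm $\sum_zq_z\|(a_z^A)^-\|$. By (16) and (12), the change has norm

$$
\lesssim\frac{\varepsilon\,(|\Delta_B|+|\Delta_C|)}{|\Delta_B\Delta_C|}
\le\frac{\varepsilon}{|t_{AC}|}+\frac{\varepsilon}{|t_{AB}|}\lesssim\eta .
$$

Finally replace $a_z^B$ and $a_z^C$ by product distributions, at a further cost $O(\eta)$. The result lies in $\mathcal M$. In both cases $d\lesssim\varepsilon/\omega$. ∎

### Proof of Theorem 3 and Corollary 4

If $\omega\ge K_1\sqrt\varepsilon$, use Proposition 6. Otherwise Proposition 5 gives $d\lesssim\sqrt\varepsilon\lesssim\varepsilon/(\omega+\sqrt\varepsilon)$. The corollary follows with Lemma 1, letting $\varepsilon\downarrow0$ when the violation is zero. ∎

### Verification of Example 1

Let $F$ be the displayed matrix without its normalising factor. All its $2\times2$ minors are nonnegative, so $\sigma=0$. The third leaf is independent of the others, so $\omega=0$. For the same reason every binary reduction lies in $\mathcal M$, so $\kappa=0$. Replacing the top right entry of $F$ by $-t^2/3$ makes it singular, so $\rho\lesssim t^2$.

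Let $F'\ge0$ be within $ct$ of $F$, for a small absolute $c>0$. Expand $\det F'$ along the first row. The first term is $(1+O(c))t^2$, the second is $O(ct^2)$, and the third is nonnegative. So $F'$ has rank three, and $d\gtrsim t$. ∎

### Verification of Example 2

Call the leaves $X,Y,Z$. The distribution is the average over $h=\pm1$ of

$$
\tfrac14\,\mu(x)(1+hx)(1+hy/4)(1+hsz),
$$

so $\rho=0$. It is at distance $3st/2$ from the supermodular distribution $\frac14\mu(x)(1+xy/4)(1+sxz)$, so $\sigma\lesssim st$.

For an event $G$ of $X$ put $m_\pm=\mathbb E[(1\pm X)1_G]$. The factors for $Y$ and $Z$ above are positive. Hence, after flipping $1_G$ if necessary, only the two conditional covariances of $Y$ and $Z$ can be negative. The weighted one given $G$ is $s\,m_+m_-/(16\mu(G))$. This is at least $-3st/16$, because $m_\pm\ge-t$ and $|m_\pm|\le3\mu(G)$. The same applies to the complement of $G$, so $\kappa\lesssim st$.

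We have $w(\{Z\})=s\,\mathbb E|X+Y/4|\asymp s$, while the other two leaves have $w\ge1/4$. Thus $\omega\asymp s$.

Now consider any member of $\mathcal M$ with $\operatorname{Cov}[X,Z]\ne0$, and standardise its root variable $H$. The two values of $H$ have product $-1$, so $\mathbb E[H\mid X=2]\,\mathbb E[H\mid X=-2]\ge-1$ whenever both are defined. Multiplying by $\operatorname{Cov}[Y,H]^2$ gives

$$
\big(\mathbb E[Y\mid X=2]-\mathbb EY\big)\big(\mathbb E[Y\mid X=-2]-\mathbb EY\big)
\ge-\frac{\operatorname{Cov}[X,Y]\operatorname{Cov}[Y,Z]}{\operatorname{Cov}[X,Z]} .
$$

For $P$, the left side is $-1/4$ and the right side is $-1/16$. Since $t\le s$, a perturbation of norm $ct$ changes both sides by $O(c)$ for small $c$. Hence $d\gtrsim t$. ∎

### Proof of Proposition 7

If $S_2=0$, then $F$ has rank one. Otherwise, for $j\in\{1,2\}$, choose a $j\times j$ submatrix $F_{IJ}$ with probability $|\det F_{IJ}|/S_j$. The matrix $F_{\cdot J}F_{IJ}^{-1}F_{I\cdot}$ has rank $j$. Its error at any entry is, up to sign, the corresponding bordered minor divided by $\det F_{IJ}$. Each minor of order $j+1$ arises in at most $(j+1)^2$ ways, so the expected error is at most $(j+1)^2S_{j+1}/S_j$. Since $S_1=1$, we get $r\le4S_2$ and $r\le9S_3/S_2$.

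Conversely, let $F-Z$ have rank at most two, with $\|Z\|=r\le1$. Expand its vanishing $3\times3$ minors into minors of $Z$ and complementary minors of $F$. Using $S_j(Z)\le r^j/j!$, we obtain

$$
S_3(F)\le rS_2(F)+\frac{r^2}2+\frac{r^3}6\le rS_2(F)+\frac23r^2\le4rS_2(F).
$$

∎
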